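# Safe Learning Without a Safe Initial Policy: Sharp Precision Limits for Linear Systems with State and Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that learn under hard constraints usually start from a policy known to be safe, and they promise optimality only in the long run. We determine what it takes to be safe and nearly optimal on the first transient, with no such policy. The plant is linear, with $n\ge2$ states, $p$ of them measured, and a fixed number of inputs. Only uniform bounds on its size, stabilizability and detectability are known. The measured states and the inputs have compact convex constraints with the origin in their interior. The initial state is bounded and its measured part is away from zero. Measurement errors and disturbances are bounded by $\delta$. For sufficiently fast sampling, we construct a controller that satisfies the constraints forever from the true maximal safe set scaled by $1-\epsilon$. Its cost is at most $1+\epsilon$ times the optimum for constraints scaled by $1-\epsilon$, plus the accumulated error. In the worst case, the necessary and sufficient precision $\log_2(1/\delta)$ is $\Theta(\min\{n,\log(1/\epsilon)\}\log(1/\epsilon))$ bits, which is bounded independently of $n$. For fixed dimensions with $2n-p\ge4$, it is $(2n-p)\log_2(1/\epsilon)+O(1)$ bits.

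## 1 Introduction

Approximate dynamic programming (ADP) finds optimal regulators from data. For the linear quadratic regulator (LQR), it rests on policy iteration [2] and its data-driven forms [3]. Chakrabarty, Quirynen, Danielson and Gao [1] added state and input constraints to this scheme. Their goal is to minimize the cost of one regulation transient of a partly unknown plant without violating a constraint. They assume a known input matrix, a known stabilizing gain and a known admissible invariant ellipsoid. Their optimality statement is that the gain converges as the state tends to zero. By then the transient is over, so its cost is not compared with the optimum. Initial states outside the given ellipsoid are not covered.

Later work gives finite-time guarantees for constrained linear systems [4]–[6] and for nonlinear ones [7]. These results also start from a safe policy, or from a model accurate enough to produce one. They measure performance after learning or over many steps or episodes.

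Without constraints, more is known about the first transient. The closest earlier work is that of Luo and Miller [8] and Miller [9], who use fast sampling to approach the LQR cost over a compact set of plants. The idea of learning before the state has moved appreciably is theirs. Carruth et al. [10] treat a scalar stochastic problem over a fixed horizon. Gramlich and Ebenbauer [11] show that, with exact data, it suffices to identify the subspace that the trajectory can visit. Learning to control can be exponentially hard in the dimension [12], [13], although dimension-free regret is possible once a stabilizing controller is given [14]. Informational obstacles to safe adaptation are studied in [15]. To our knowledge, no earlier result determines the precision needed for a safe, nearly optimal first transient.

This paper makes three **contributions**, under Assumptions 1 and 2 below.

1. We give a controller that needs no initial policy, is safe on nearly the whole maximal safe set, and competes with the best nonlinear policy that knows the plant. With fast sampling, it needs $O(\min\{n,\log(1/\epsilon)\}\log(1/\epsilon))$ bits of precision (Theorem 1). Controllability is not assumed.
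2. For fixed dimensions with $2n-p\ge4$, we show that a sampling period of order $\epsilon$ and errors of order $\epsilon^{2n-p}$ suffice (Theorem 2).
3. We prove that both precision bounds are optimal in the worst case, even if the input matrix and a stabilizing gain are known (Theorem 3). With two or more inputs, safety alone requires this precision.

Section 2 fixes notation and Section 3 states the problem. Section 4 develops the controller, and Section 5 proves its guarantees. Section 6 gives the worst-case examples, and Section 7 lists what remains open.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_i$ for the coordinate vectors. Throughout, $L\ge1$, $0<h\le1/4$, $0<\delta\le1$ and $0<\epsilon\le1/2$. The letters $C$ and $c$ denote large and small positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $L$ and the number of inputs $m$.

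For a sequence on a horizon $0\le t<T\le\infty$, let $\|f\|_\infty=\sup_t\|f_t\|$ and $\|f\|_2^2=h\sum_t\|f_t\|^2$. The symbol $\|f\|_*$ stands for either norm. If $\|\Phi_t\|\le b\,e^{-cht}$, Young's inequality gives, on every horizon,

$$
f_t=\Phi_t\xi+h\sum_{s<t}\Phi_{t-1-s}g_s\quad\Longrightarrow\quad\|f\|_*\le Cb\,(\|\xi\|+\|g\|_*).\tag{1}
$$

## 3 Motivation

### 3.1 Problem statement

The plant is sampled with period $h$ and written in incremental form:

$$
x_{t+1}=x_t+h(Ax_t+Bu_t+w_t),\qquad z_t=Sx_t,\qquad y_t=z_t+v_t.\tag{2}
$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $S\in\mathbb R^{p\times n}$ is known with $SS^\top=I$. The errors are arbitrary subject to $\|v_t\|,\|w_t\|\le\delta$. A controller chooses $u_t$ from $y_0,\dots,y_t$. The constraints are $z_t\in\mathbb X$ and $u_t\in\mathbb U$, and the stage cost is $\ell(z,u)=z^\top Qz+u^\top Ru$. Taking $S=I$ gives the state-feedback setting of [1], with system matrices $I+hA$ and $hB$.

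**Assumption 1.** The pair $(A,B)$ is unknown and lies in the following class $\mathcal P$. We have $\|A\|,\|B\|\le L$, and there exist $K,G$ of norm at most $L$ such that, for all $t$,

$$
\|(I+h(A+BK))^t\|\le Le^{-ht/L},\qquad\|(I+h(A-GS))^t\|\le Le^{-ht/L}.\tag{3}
$$

The controller knows $L$, but it does not know the gains of the true plant. We fix one choice of $K,G$ for each member of $\mathcal P$ and put $F=I+h(A+BK)$.

**Assumption 2.** The known sets $\mathbb X,\mathbb U$ are compact and convex. Each contains the centered ball of radius $1/L$ and lies in that of radius $L$. The known weights satisfy $L^{-1}I\preceq Q,R\preceq LI$. The initial state satisfies $\|x_0\|\le L$ and $\|Sx_0\|\ge1/L$.

The last inequality says that there is a transient to regulate.

**Definition 1.** A *plan* is an infinite error-free trajectory of (2). It has *level* $\rho>0$ if $z_t\in\rho\mathbb X$ and $u_t\in\rho\mathbb U$ for all $t$. The value $V(x,\rho)$ is the infimum of $h\sum_t\ell(z_t,u_t)$ over plans of level $\rho$ from $x$, and we put $W=1+V$. The *maximal safe set* $\mathcal X_\infty$ consists of the states that have a plan of level 1.

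Thus $V(x,1)$ and $\mathcal X_\infty$ describe the best that any policy can do when it knows the plant and its state.

**Definition 2.** A controller is *$\epsilon$-optimal* if the following hold for every plant and initial state satisfying Assumptions 1–2 with $x_0\in(1-\epsilon)\mathcal X_\infty$, and for all admissible errors:

1. $z_t\in\mathbb X$ and $u_t\in\mathbb U$ for all $t$.
2. For every $T$,

$$
h\sum_{t<T}\ell(z_t,u_t)\le(1+\epsilon)V(x_0,1-\epsilon)+h\sum_{t<T}(\|v_t\|+\|w_t\|).\tag{4}
$$

Our **objective** is to find the values of $h$ and $\delta$ for which such a controller exists. We call $\log_2(1/\delta)$ the *precision*, and write

$$
\nu=2n-p,\qquad D=\min\{n,\log_2(1/\epsilon)\}.
$$

### 3.2 Overview of the constrained value function

Substituting $Ax=(A-GS)x+Gz$ in (2) and using (1) shows that every trajectory satisfies

$$
\|x\|_*\le C(\|x_0\|+\|(z,u,w)\|_*).\tag{5}
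$$

**Lemma 1.**

1. $V$ is jointly convex and nonincreasing in $\rho$. When it is finite, the infimum is attained.
2. If $\rho\le2$ and $\|\xi\|\le1$, then $V(x+\xi,\rho+C\|\xi\|)\le V(x,\rho)+C\|\xi\|$.
3. If $\|x\|\le L$, $x\in\rho\mathcal X_\infty$ and $\rho,\eta\in(0,1]$, then $V(x,\rho+\eta)\le C/\eta$.

*Proof.* (1) A convex combination of plans is a plan at the combined level, and the cost is convex. The constraint sets grow with $\rho$. Attainment follows from compactness of $\mathbb U$, a diagonal subsequence and Fatou's lemma.

(2) Add the plan $(F^t\xi,KF^t\xi)$, whose norm is at most $C\|\xi\|e^{-ht/L}$. A perturbation of norm $r$ raises the level by at most $Lr$. The cost bound follows because $\ell$ is Lipschitz on bounded sets.

(3) Take a plan $(x_t,u_t)$ of level $\rho$. Its states are bounded by (5). For $0<\vartheta\le1$, put $\beta=1-h\vartheta$ and

$$
f_0=0,\qquad f_{t+1}=Ff_t+h\vartheta\beta^tx_{t+1}.
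$$

Then $(\beta^tx_t+f_t,\ \beta^tu_t+Kf_t)$ is a plan from $x$. By (1), its level is at most $\rho+C\vartheta$ and its cost is at most $C/\vartheta$. Take $\vartheta=c\eta$. ∎

**Remark 1.** Away from the boundary of $\mathcal X_\infty$, the tightening in (4) costs little. If $x_0\in(1-\eta)\mathcal X_\infty$ and $\epsilon\le\eta/2$, parts 1 and 3 give $V(x_0,1-\epsilon)\le V(x_0,1)+C\epsilon/\eta^2$.

## 4 Constrained Learning from a Single Transient

### 4.1 Model-based constrained control

Assumption 1 allows uncontrollable modes, so the matrices cannot be identified in general. We compare models by their behavior instead.

A *model* is a pair in $\mathcal P$ together with a current state of norm at most $2L$. For two models $(A,B,\xi)$ and $(A',B',\xi')$, set

$$
\mathcal A=\begin{bmatrix}A&0\\0&A'\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}B\\B'\end{bmatrix},\quad
\mathcal S=\begin{bmatrix}S&-S\end{bmatrix},\quad
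\zeta=\begin{bmatrix}\xi\\\xi'\end{bmatrix},
$$

$$
\mathcal F=I+h\left(\mathcal A+\mathcal B\begin{bmatrix}K&0\end{bmatrix}+\begin{bmatrix}0\\G'\end{bmatrix}\mathcal S\right).\tag{6}
$$

The matrix $\mathcal F$ is block lower triangular, and its diagonal blocks satisfy (3). Hence

$$
\|\mathcal F^t\|\le Ce^{-2\gamma ht},\qquad\gamma=1/(4L).\tag{7}
$$

**Definition 3.** Two models *match within* $\omega$ if

$$
\|\mathcal S\mathcal F^t[\zeta,\mathcal B]\|\le\omega e^{-\gamma ht}\quad\text{for all }t,\tag{8}
$$

and the same holds with the models exchanged.

This is a time-domain version of coprime-factor closeness [16] that includes the initial states.

Suppose the models match within $\omega\le1$. Drive the observer of the second model with any trajectory of the first:

$$
\bar x_0=\xi',\qquad\bar x_{t+1}=\bar x_t+h\big(A'\bar x_t+B'u_t+G'(y_t-S\bar x_t)\big).\tag{9}
$$

The stacked state $(x_t,\bar x_t)$ evolves under $\mathcal F$ with forcing $h\mathcal B(u_t-Kx_t)+h(w_t,G'v_t)$. By (1), (5), (7) and (8), the residual $r_t=z_t-S\bar x_t$ satisfies

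$$
\|r\|_*\le C\omega(1+\|(z,u)\|_*)+C\|(v,w)\|_*.\tag{10}
$$

**Lemma 2 (transfer).** There is a constant $C_1$ with the following property. Let two models match within $\omega\le1$, and let the first have a plan of level $\rho\le2$ and cost $J<\infty$. Then the second has a plan of level $\rho+C_1\omega$ whose inputs differ by at most $C_1\omega$ and whose cost satisfies $1+J'\le(1+C_1\omega)(1+J)$.

*Proof.* Run (9) with $v=w=0$, and put $f_0=0$, $f_{t+1}=F'f_t-hG'r_t$. Then $x'=\bar x+f$ and $u'=u+K'f$ form a plan of the second model, and $z'-z=Sf-r$. By (1) and (10),

$$
\|(z'-z,u'-u)\|_*\le C\omega(1+\|(z,u)\|_*).
$$

The supremum norm gives the level and input bounds. The 2-norm gives $\sqrt{J'}\le\sqrt J+C\omega\sqrt{1+J}$. ∎

To follow a plan $(\hat x,\hat u)$ of the second model on the true plant, we use (9) and the usual tube feedback [17]:

$$
u_t=\hat u_t+K'(\bar x_t-\hat x_t).\tag{11}
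$$

**Lemma 3 (tracking).** Let the true plant and state match the second model within $\omega\le c$. Let the plan have level at most 1 and cost $\hat J<\infty$. Then the deviation $\Delta=(z-\hat z,u-\hat u)$ satisfies, on every horizon,

$$
\|\Delta\|_\infty\le C(\omega+\delta),\qquad\|\Delta\|_2\le C\omega\sqrt{1+\hat J}+C\|(v,w)\|_2.
$$

*Proof.* The difference $f=\bar x-\hat x$ obeys $f_0=0$ and $f_{t+1}=F'f_t+hG'(r_t+v_t)$. Also $\Delta=(r+Sf,K'f)$. Therefore

$$
\|\Delta\|_*\le C\omega\big(1+\|(\hat z,\hat u)\|_*+\|\Delta\|_*\big)+C\|(v,w)\|_*.
$$

On a finite horizon all terms are finite, and $C\omega\le1/2$ lets us absorb $\|\Delta\|_*$. The resulting bounds are uniform in the horizon. ∎

### 4.2 Data-driven constrained control

#### 4.2.1 Learning cycles

A *cycle* is specified by a base input $\bar u\in\mathbb U$, an amplitude $a\in(0,1]$, and positive integers $d,q$. It consists of $m+1$ blocks of $dq$ samples. During block $i=0,\dots,m$, the input is

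$$
u^{(i)}=(1-a)\bar u+\frac a{Lm}(e_1+\dots+e_i)\in\mathbb U.\tag{12}
$$

Put $\sigma=qh$. The cycle lasts $\tau=(m+1)d\sigma$ units of time.

A model $(A',B',\xi')$ is *consistent* with the cycle if $\xi'$ is the final state of a trajectory of $(A',B')$ such that:

- its inputs are those in (12);
- its states have norm at most $2L$, and its disturbances have norm at most $\delta$;
- its outputs are within $\delta$ of all measurements in the cycle, including the final one.

#### 4.2.2 Constrained policy improvement

A value error $\omega$ can cost an amount of order $\omega$ at each greedy step, which is too much when steps are short. We therefore look ahead for a time of order $\sqrt\omega$ and move only part of the way. Partial steps also underlie the backtracking in [1] and conservative policy iteration [18].

Let the current level be $\rho\le1$. Given a model of accuracy $\omega$, compute its optimal plan $(\hat x,\hat u)$ at level $\rho+C_1\omega$ and set

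$$
H=\lceil\sqrt\omega/h\rceil,\qquad\bar u=\frac1{(1+C_1\omega)H}\sum_{t<H}\hat u_t.\tag{13}
$$

Convexity gives $\bar u\in\mathbb U$.

**Lemma 4 (one cycle).** Let the true state $x$ satisfy $\|x\|\le2L$ and $W(x,\rho)<\infty$, with $\rho\le1$. Suppose that a model matches the true plant and state within $\omega\le c$. Then (13) is well defined. Run a cycle with this base input and duration $\tau\le\sqrt\omega$, and put

$$
\lambda=C_2\tau(a+\sqrt\omega+\delta)
$$

for a suitable constant $C_2$. At each instant of the cycle, the current state $x^+$ and the cost $J^+$ incurred since the cycle began satisfy

$$
J^++W(x^+,\rho+\lambda)\le(1+\lambda)W(x,\rho).\tag{14}
$$

In particular, $Sx^+\in(\rho+\lambda)\mathbb X$. If no model is available, (14) holds with $\lambda=C_2\tau$ for a cycle with $\bar u=0$, $a=1$ and $\tau\le c$.

*Proof.* The last claim follows from Lemma 1(2), because the displacement and the cost are both $O(\tau)$.

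For the main claim, write $W_0=W(x,\rho)$ and $\eta=Hh\in[\sqrt\omega,2\sqrt\omega]$. Lemma 2 transfers the true optimal plan to the model, so the model's optimal plan exists. Transfer that plan back. This gives a true plan $(x^\circ,u^\circ)$ from $x$ of level $\rho+2C_1\omega$, with

$$
1+J^\circ\le(1+C\omega)W_0,\qquad\|u^\circ-\hat u\|_\infty\le C_1\omega.
$$

Its first $H$ states are $x+O(\eta)$, and the mean of its first $H$ inputs is $\bar u+O(\omega)$. Put $\bar\ell=\ell(Sx,\bar u)$. Summing the dynamics gives

$$
x_H^\circ=x+\eta(Ax+B\bar u)+O(\eta^2).
$$

By Jensen's inequality, these $H$ steps cost at least $\eta\bar\ell-C\eta^2$. Hence

$$
\eta\bar\ell+W(x_H^\circ,\rho+2C_1\omega)\le(1+C\eta^2)W_0.
$$

Let $s\le\tau\le\eta$ be the time elapsed in the cycle, and put $\tilde x=(1-s/\eta)x+(s/\eta)x_H^\circ$. Joint convexity and $\omega\le\eta^2$ give

$$
s\bar\ell+W(\tilde x,\rho+2C_1s\eta)\le(1+Cs\eta)W_0.
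$$

The actual state satisfies

$$
x^+=x+s(Ax+B\bar u)+O(s(\tau+a+\delta))=\tilde x+O(s(\eta+a+\delta)).
$$

The actual cost is at most $s\bar\ell+Cs(\tau+a)$. Lemma 1(2) now gives (14). ∎

The proof uses no differentiability of $V$, so it applies when constraints are active.

#### 4.2.3 Algorithm implementation: pseudocode

**Algorithm 1.** The parameters $d$ and $(q_j,a_j,\omega_j)_{j=0}^M$, with $a_0=1$, are chosen in Section 5. Let $\tau_j$ be the duration of cycle $j$. Put $\lambda_0=C_2\tau_0$ and $\lambda_j=C_2\tau_j(a_j+\sqrt{\omega_{j-1}}+\delta)$ for $j\ge1$.

1. Set $\rho\leftarrow1-\epsilon/2$ and $\bar u\leftarrow0$.
2. For $j=0,\dots,M$:
   - Run the cycle $(\bar u,a_j,d,q_j)$ and set $\rho\leftarrow\rho+\lambda_j$.
   - Select any model consistent with this cycle.
   - *Evaluation:* compute its optimal plan at level $\rho+C_1\omega_j$.
   - *Improvement:* update $\bar u$ by (13) with $\omega=\omega_j$.
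3. Follow the last plan forever, using (9) and (11).

### 4.3 Remarks on computational complexity

Theorem 1 uses one cycle, and Theorem 2 uses $O(\log(1/\epsilon))$ cycles. Planning is a convex infinite-horizon problem. Selecting a consistent model is nonconvex in general. Our results concern the information needed for control. They give no bound on running time and assume no computation delay.

## 5 Constraint Satisfaction, Stability, and Near-Optimality

**Theorem 1.** Under Assumptions 1–2, there are $c,C>0$ depending only on $L,m$ such that Algorithm 1, with suitable parameters, is $\epsilon$-optimal whenever

$$
h\le c\epsilon/D,\qquad\log_2(1/\delta)\ge CD\log_2(1/\epsilon).
$$

**Theorem 2.** Under Assumptions 1–2, suppose $\nu=2n-p\ge4$. There is $c>0$ depending only on $L,m,n$ such that Algorithm 1, with suitable parameters, is $\epsilon$-optimal whenever

$$
h\le c\epsilon,\qquad\delta\le c\epsilon^\nu.
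$$

In both cases the state is bounded, and it tends to zero if the errors are square-summable.

The remaining task is to show that a short cycle produces a model that is accurate over an infinite horizon. This is an extrapolation problem, akin to the one for analytic functions in [19]. For matrices of compatible sizes, write

$$
\mu_k(\mathcal A,\mathcal E)=\max_{0\le j\le k}\|\mathcal S\mathcal A^j\mathcal E\|.
$$

**Lemma 5.**

1. Let $\tilde{\mathcal A}=\mathcal A+\mathcal E\mathcal K+\mathcal G\mathcal S$. Then $\mu_k(\tilde{\mathcal A},\mathcal E)\le C^k\mu_k(\mathcal A,\mathcal E)$, where $C$ depends only on a bound for the norms of these matrices.
2. Suppose $\prod_{i=1}^r(s-s_i)$ annihilates $\mathcal A$, with $|s_i|\le\Lambda$. Let $\Omega$ be the convex hull of the roots. For every polynomial $f$,
$$
\|\mathcal Sf(\mathcal A)\mathcal E\|\le\mu_{r-1}(\mathcal A,\mathcal E)\sum_{j<r}(1+\Lambda)^j\max_\Omega\frac{|f^{(j)}|}{j!}.
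$$
In particular, $\mu_k\le(1+2\Lambda)^k\mu_{r-1}$.
3. Let $P(s)=\sum_{k=0}^d\binom sk b_k$ have vector coefficients. If $\|P(jq)\|\le b$ for $j=0,\dots,d$, then $\|b_k\|\le2\cdot4^db\,q^{-k}$ for $1\le k\le d$.

*Proof.* (1) The identity

$$
(\mathcal A+\mathcal E\mathcal K)^k=\mathcal A^k+\sum_{j<k}\mathcal A^j\mathcal E\mathcal K(\mathcal A+\mathcal E\mathcal K)^{k-1-j}
$$

handles the term $\mathcal E\mathcal K$. Its transposed version then handles $\mathcal G\mathcal S$.

(2) Replace $f$ by its Newton interpolant at the roots. The divided difference of order $j$ is at most $\max_\Omega|f^{(j)}|/j!$ in modulus, by the Hermite–Genocchi formula. The coefficients of $\prod_{i\le j}(s-s_i)$ have absolute sum at most $(1+\Lambda)^j$. For the last claim, take $f=s^k$.

(3) Let $\Delta_q$ denote the forward difference with step $q$, so that $b_k=\Delta_1^kP(0)$. On polynomials, Newton's formula gives $\Delta_1=\sum_{j\ge1}\binom{1/q}j\Delta_q^j$, and $|\binom{1/q}j|\le1/q$. The coefficient of $\Delta_q^j$ in $\Delta_1^k$ is therefore at most $2^jq^{-k}$ in modulus. Finally, $\|\Delta_q^jP(0)\|\le2^jb$ for $j\le d$, and higher differences vanish. ∎

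**Lemma 6 (accuracy of a cycle).** Suppose $\tau,\delta\le c$, and suppose the true state has norm between $1/(2L)$ and $2L$ throughout a cycle. Compare any consistent model with the true plant and its final state.

(a) There is a constant $C_3$ such that they match within $\omega\le c$ whenever

$$
a=1,\qquad d=\lceil C_3\min\{n,\log(1/\omega)\}\rceil,\qquad\tau\le\omega,\qquad\delta\le\sigma^d.
$$

(b) If $d=\nu$ and $\sigma\le ca$, they match within $C\delta/(a\sigma^\nu)$. In this part, the constants also depend on $n$.

*Proof.* Stack the true and the consistent trajectories as $\zeta_t$, with time zero at the start of the cycle. Then $\|\mathcal S\zeta_t\|\le2\delta$. The arguments below apply to either ordering of the two models.

*Reduction to the start of the cycle.* By (6),

$$
\zeta_{t+1}=\mathcal F\zeta_t+h\mathcal B(u_t-Kx_t)+O(h\delta).
$$

Suppose (8) holds at $\zeta_0$ with constant $\omega'$. Variation of constants and (7) then give (8) at the final state with constant $C(\omega'+\delta)$. We may therefore work with $\zeta=\zeta_0$. Write $\mu_k=\mu_k(\mathcal A,[\zeta,\mathcal B])$.

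*What the data imply.* Let $\bar\zeta_t$ be the error-free trajectory from $\zeta$ under the same inputs. Since $\tau\le c$, we have $\|\bar\zeta_t-\zeta_t\|\le\delta$, and so $\|\mathcal S\bar\zeta_t\|\le4\delta$. Put $N=dq$ and $\pi_i=\mathcal A\bar\zeta_{iN}+\mathcal Bu^{(i)}$. For $0\le s\le N$,

$$
\mathcal S\bar\zeta_{iN+s}=\mathcal S\bar\zeta_{iN}+\sum_{k\ge1}\binom skh^k\mathcal S\mathcal A^{k-1}\pi_i.
$$

Let $\beta_k=\max_i\|\mathcal S\mathcal A^{k-1}\pi_i\|$. Apply Lemma 5(3) to the terms of degree at most $d$. For $1\le k\le d$, this gives

$$
\beta_k\le2\cdot4^d\sigma^{-k}\Big(4\delta+\sum_{l>d}\frac{(d\sigma)^l}{l!}\beta_l\Big).\tag{15}
$$

The input changes in (12) give

$$
\pi_i=(I+h\mathcal A)^N\pi_{i-1}+\frac a{Lm}\mathcal Be_i,\qquad\pi_0=\mathcal A\zeta+\mathcal Bu^{(0)}.\tag{16}
$$

Solving for $\mathcal Be_i$ and $\mathcal A\zeta$, we obtain for $k\ge1$

$$
\|\mathcal S\mathcal A^{k-1}\mathcal B\|+\|\mathcal S\mathcal A^k\zeta\|\le\frac Ca\sum_{l\ge0}\frac{(d\sigma)^l}{l!}\beta_{k+l}.\tag{17}
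$$

*Part (a).* We will choose $C_3\ge4$ last. No other constant depends on it.

The trivial bound $\beta_l\le C^l$ makes the sum in (15) at most $e^{Cd}\sigma^d$. Thus $\beta_k\le C^{d+k}\sigma^{d-k}$ for $k\le d$, and this also holds trivially for $k>d$. Insert it in (17). Since $\sigma\le\omega\le c$,

$$
\mu_k\le C^d\sigma^{d/2}\le\omega^{d/4}\qquad(k\le d/2-1).
$$

It follows that

$$
\mu_k\le C^{k+1}\omega^{C_3/4}\quad\text{for every }k.\tag{18}
$$

Indeed, if $n\le\log(1/\omega)$, then $d\ge4n$, and (18) follows from the Cayley–Hamilton theorem and Lemma 5(2). Otherwise $d\ge C_3\log(1/\omega)$, and for $k>d/2-1$ we use

$$
\mu_k\le C^{k+1}\le(eC)^{k+1}e^{-d/2}.
$$

Expand $\mathcal F^t$ binomially and use (18) with Lemma 5(1). Together with (7), this gives

$$
\|\mathcal S\mathcal F^t[\zeta,\mathcal B]\|\le C\min\{e^{C'ht}\omega^{C_3/4},\ e^{-2\gamma ht}\}.
$$

Take the geometric mean with weight $\vartheta=\gamma/(C'+2\gamma)$ on the first term, and choose $C_3=8/\vartheta$. The result is $C\omega^2e^{-\gamma ht}$. At the final state, the constant in (8) is therefore $C(\omega^2+\delta)\le\omega$.

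*Part (b).* Let $\mu$ be the largest of the numbers $\|\mathcal S\mathcal A^k\zeta\|$ for $k\le\nu$ and $\|\mathcal S\mathcal A^k\mathcal B\|$ for $k\le\nu-1$. We first show that

$$
\mu_k\le C^{k+1}\mu\quad\text{for every }k.\tag{19}
$$

Since $\mathcal S\mathcal S^\top=2I$, the vector $\zeta'=\zeta-\frac12\mathcal S^\top\mathcal S\zeta$ lies in $\ker\mathcal S$. It satisfies $\|\zeta-\zeta'\|\le\min\{\mu,2\delta\}$, so $\|\zeta'\|\ge1/(4L)$. The matrix

$$
\Pi=I-\tfrac12\mathcal S^\top\mathcal S-\frac{\zeta'\zeta'^\top}{\|\zeta'\|^2}
$$

is an orthogonal projector of rank $2n-p-1=\nu-1$. Hence $\mathcal A\Pi$ has rank at most $\nu-1$. It is therefore annihilated by a monic polynomial of degree $\nu$ whose roots have modulus at most $L$.

Put $\mathcal E=[\mathcal A\zeta',\mathcal B]$. Then $\mu_{\nu-1}(\mathcal A,\mathcal E)\le C\mu$, and $\mathcal A\Pi=\mathcal A+\mathcal E\mathcal K+\mathcal G\mathcal S$ with bounded $\mathcal K,\mathcal G$. Pass to $\mathcal A\Pi$ by Lemma 5(1), extend to all powers by Lemma 5(2), and pass back by Lemma 5(1). This gives $\mu_k(\mathcal A,\mathcal E)\le C^{k+1}\mu$, which implies (19).

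Expanding (16) and using (19) gives $\beta_l\le C^l\mu$ for $l\ge1$. By (15), we then have $\beta_k\le C(\delta\sigma^{-\nu}+\sigma\mu)$ for $k\le\nu$. By (17) and $\|\mathcal S\zeta\|\le2\delta$,

$$
\mu\le\frac Ca(\delta\sigma^{-\nu}+\sigma\mu).
$$

Since $\sigma\le ca$, we conclude that $\mu\le C\delta/(a\sigma^\nu)$.

Finally, apply Lemma 5(2) to $(\mathcal F-I)/h$, with its characteristic polynomial and $f(s)=(1+hs)^t$. By (7), the roots lie in the disc $|1+hs|\le e^{-2\gamma h}$. On this disc, for $j<2n$,

$$
|f^{(j)}|/j!\le\binom tjh^je^{-2\gamma h(t-j)}\le Ce^{-\gamma ht}.
$$

With (19) and Lemma 5(1), this proves (8) at $\zeta_0$ with constant $C\mu$. ∎

*Proof of Theorems 1 and 2.* Put $\epsilon'=\kappa\epsilon$, where $\kappa$ is a small constant. For Theorem 2, all constants may depend on $n$.

*Parameters for Theorem 1.* Take $M=0$ and $\omega_0=\epsilon'$, with $d$ as in Lemma 6(a), and set

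$$
q_0=\Big\lfloor\frac{\epsilon'}{(m+1)dh}\Big\rfloor.
$$

For fixed $\kappa$ we have $d=O(D)$, so the hypothesis on $h$ ensures $q_0\ge1$. Then $\tau_0\le\epsilon'$ and $\sigma_0\ge\epsilon'/(2(m+1)d)$. Hence $d\log(1/\sigma_0)=O(D\log(1/\epsilon))$, and the hypothesis on $\delta$ ensures $\delta\le\sigma_0^d$.

*Parameters for Theorem 2.* Let $\omega_*$ be a constant small enough for Lemmas 3 and 4. Take $d=\nu$ and

$$
q_j=8^j\lfloor\epsilon'/h\rfloor,\qquad a_j=16^{-j},\qquad\omega_j=\omega_*256^{-j}.
$$

Let $M$ be the least integer with $256^{-M}\le\epsilon'$. The hypothesis on $h$ gives $\sigma_0\in[\epsilon'/2,\epsilon']$. For $j\le M$,

$$
\sigma_j/a_j\le\epsilon'128^M\le C\epsilon'^{1/8}.
$$

For small $\kappa$, this yields $\sigma_j\le ca_j$ and, when $j\ge1$, $\tau_j\le\sqrt{\omega_{j-1}}$. Since $\nu\ge4$, the hypothesis on $\delta$ gives

$$
\frac{C\delta}{a_j\sigma_j^\nu}\le\frac{C\delta}{\sigma_0^\nu}256^{-j}\le\omega_j.
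$$

In particular $\delta\le a_j$, and so $\lambda_j\le C\epsilon'8^j16^{-j}=C\epsilon'2^{-j}$.

*The learning phase.* For both choices, the total learning time is as small as desired when $\kappa$ is small. After choosing the constants in the theorems, we also have

$$
\sum_j\lambda_j\le C\epsilon',\qquad\omega_M\le\epsilon',\qquad\delta\le\epsilon'^2.
$$

Here and below, $C$ does not depend on $\kappa$.

The inputs lie in $\mathbb U$, so the state keeps a norm between $1/(2L)$ and $2L$ during learning. The true plant and state therefore form a consistent model after every cycle. By Lemma 6, the selected model has accuracy $\omega_j$.

By Lemma 1(3), $V_0=V(x_0,1-\epsilon/2)$ is finite. Apply Lemma 4 inductively. All levels are at most $1-\epsilon/2+C\epsilon'<1$, so the constraints hold. At the end of learning,

$$
J_{\rm learn}+W(x,\rho)\le(1+C\epsilon')(1+V_0).
$$

*The tracking phase.* By Lemma 2, the last plan exists and satisfies $1+\hat J\le(1+C\epsilon')W(x,\rho)$. By Lemma 3, the actual trajectory has level at most $1-\epsilon/2+C\epsilon'\le1$. This proves constraint satisfaction for all time.

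On any horizon, the tracking cost is at most $(1+\epsilon')\hat J+C\|\Delta\|_2^2/\epsilon'$. Using Lemma 3 again, we obtain

$$
h\sum_{t<T}\ell(z_t,u_t)\le V_0+C\epsilon'(1+V_0)+\frac C{\epsilon'}\|(v,w)\|_2^2.\tag{20}
$$

Every plan of level at most 1 from $x_0$ has bounded speed, by (5). Its output therefore keeps norm at least $1/(2L)$ for a time $c$, and so $V_0\ge c$. For small $\kappa$, the second term in (20) is at most $\epsilon V_0$. The third is at most the error term in (4), because $\delta\le\epsilon'^2$. Since $V_0\le V(x_0,1-\epsilon)$, this proves (4).

Boundedness follows from (5). If the errors are square-summable, (20) and (5) give $\|x\|_2<\infty$, so $x_t\to0$. ∎

**Remark 2.** For any $\nu$, one cycle with $d=\nu$ and $a=1$ proves $\epsilon$-optimality when $h\le c\epsilon$ and $\delta\le c\epsilon^{\nu+1}$, with $c$ depending on $L,m,n$. The repeated updates (13) and the fading excitation remove the extra power of $\epsilon$ when $\nu\ge4$.

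## 6 Worst-Case Examples

Let $\mathbb X$ be the ball of radius 4. Let $\mathbb U$ be the product of $[-1,1]^{\min\{m,2\}}$ with the unit ball in any remaining input coordinates. Take $Q=I$ and $R=16I$.

**Theorem 3.** Let $n\ge2$ and $L\ge16$. If an $\epsilon$-optimal controller exists for these constraints and weights, then

$$
\epsilon\ge c\,64^{-k}\max\{h,\delta^{1/k}\}\quad\text{for every }k\in\{2,\dots,n\}\cup\{2n-p\},\tag{21}
$$

where $c$ is an absolute constant. This remains true if $w=0$ and the controller is told $x_0$, $B$ and a stabilizing gain. For $m\ge2$, the safety requirement in Definition 2 alone implies (21).

Taking $k=2n-p$ matches Theorem 2. Thus, for this task and fixed dimensions with $2n-p\ge4$, the smallest achievable $\epsilon$ is

$$
\Theta\big(h+\delta^{1/(2n-p)}\big)\qquad(h,\delta\to0).
$$

For small $\epsilon$, we may instead take $k=\min\{n,\lfloor\frac1{12}\log_2(1/\epsilon)\rfloor\}$. Then (21) gives $\delta^{1/k}\le C\sqrt\epsilon$, and so $\log_2(1/\delta)\ge cD\log_2(1/\epsilon)$. This matches the precision in Theorem 1.

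The proof occupies the rest of this section, and all its constants are absolute. As in [13], it hides a parameter at the end of a chain. When some states are unmeasured, we make the signal pass through them twice.

### 6.1 Two plants that initially look alike

Let $r=\min\{k,n\}$. After an orthogonal change of state coordinates, $S$ selects $p$ coordinates, including coordinate $r$. If $k>n$, choose them to be $1,\dots,p-1,n$.

Let $N_0=\sum_{i<r}e_{i+1}e_i^\top$. Define $N_\pm$ and $\theta$ as follows.

- If $k\le n$, replace the $(r,r-1)$ entry of $N_0$ by $\pm1$, and set $\theta=0$.
- If $k=2n-p>n$, set $N_\pm=N_0\pm e_pe_{n-1}^\top$ and $\theta=8^{1-n}/(1-64^{p-n})$.

For a pole $\alpha\in[-1,1]$ to be chosen, put

$$
A_\pm=-I+\tfrac14N_\pm+(1+\alpha)e_re_r^\top,\qquad b=\tfrac14(e_1-\theta e_r).
$$

Then $\|N_\pm\|\le2$ and $\|A_\pm\|\le2$. The first column of $B$ is $b$, and every other column is $e_r$ or zero. The initial state is a multiple of $e_r$.

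We use superscripts for coordinates. Coordinate $r$ has pole $\alpha$, and the first input drives it through

$$
\phi_t=\tfrac14(e_r^\top N_\pm x_t-\theta u_t^1).
$$

The other coordinates form a stable system that starts at zero.

For a bounded scalar sequence, write $\langle f\rangle=\sum_t(1+h)^{-t}f_t$. If $f_0=0$, then $\langle(f_{t+1}-f_t)/h\rangle=\langle f\rangle$. Each link of the chain before coordinate $r$ therefore multiplies this sum by $1/8$. When $k>n$, solving the feedback loop gives

$$
\langle x^{n-1}\rangle=\frac{8^{1-n}}{1\mp8^{p-n}}\langle u^1\rangle=\theta(1\pm8^{p-n})\langle u^1\rangle.
$$

In both cases,

$$
\langle\phi\rangle=\pm g\langle u^1\rangle,\qquad8^{-k}\le g\le\tfrac14.\tag{22}
$$

The two plants have the same free response. A walk in the graph of $A_\pm$ that starts at coordinate 1, uses the signed edge and ends at a measured coordinate has at least $k-1$ edges. Walks starting at $r$ stay there. Hence $SA_+^lB=SA_-^lB$ for $l\le k-2$. Under common inputs in $\mathbb U$, binomial expansion gives

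$$
\|z_t^+-z_t^-\|\le C\sum_{l\ge k}\frac{(2ht)^l}{l!}\le C_0(ht)^k\qquad(ht\le1).
$$

Choose $c_0\le1/4$ so that $C_0c_0^k\le64^{-k}/1152$ for all $k\ge2$. Put $\tau=c_0\delta^{1/k}$ and $T=\lfloor\tau/h\rfloor+1$. Then

$$
\max\{h,\tau\}\le hT\le1/2.\tag{23}
$$

For $t<T$, let the sensor report $(z_t^++z_t^-)/2$, and let it be exact afterwards. These errors have norm at most $64^{-k}\delta/1152$. The controller must apply the same inputs $u_0,\dots,u_{T-1}$ to both plants.

### 6.2 Excess cost with one control input

Take $\alpha=-1/(1+h)$, $B=[b,0,\dots,0]$ and $x_0=e_r$. Then $\|I+hA_\pm\|\le1-h/4$. Both plants belong to $\mathcal P$ with $K=0$ and $G=0$. The unit ball is a common admissible invariant ellipsoid containing $x_0$, so the prior knowledge assumed in [1] is available here.

Inputs other than the first only add cost, so we ignore them. Let $\Gamma_\pm$ map the first input sequence to the forced output. This operator and its adjoint have gain at most $4\|b\|\le2$ in both signal norms. The cost is

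$$
\|z^{\rm free}+\Gamma_\pm u\|_2^2+16\|u\|_2^2,\qquad z_t^{\rm free}=(1+h)^{-t}Se_r.
$$

The forced part of coordinate $r$ satisfies $(1-\alpha)\langle x^r\rangle=\langle\phi\rangle$. By (22), the unconstrained minimizer $u^\pm$ therefore obeys

$$
16u_t^\pm+(\Gamma_\pm^*\Gamma_\pm u^\pm)_t=\mp g'(1+h)^{-t},\qquad g'=\frac g{1-\alpha}\in[g/2,g].
$$

It follows that $\|u^\pm\|_\infty\le g'/12$. The minimizing plan has level $1/2$, so $x_0\in(1-\epsilon)\mathcal X_\infty$. Its cost equals $V(x_0,1-\epsilon)$ and is at most $\|z^{\rm free}\|_2^2\le1$.

For $t<T$ we have $(1+h)^{-t}\ge2/3$. Hence

$$
\mp u_t^\pm\ge\frac1{16}\Big(\frac{2g'}3-\frac{g'}3\Big)\ge\frac g{96}.
$$

The excess cost of any input $u$ is at least $16\|u-u^\pm\|_2^2$. The first $T$ inputs are common, so one plant has excess cost at least $hTg^2/576$. The error term in (4) is at most $hT64^{-k}/1152$. Letting the horizon in (4) tend to infinity gives

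$$
\epsilon\ge hT\,64^{-k}/1152.
$$

By (23), this proves (21).

### 6.3 Loss of safe states with two control inputs

Take $\alpha=1$, $B=[b,e_r,0,\dots,0]$ and $x_0=(1-\epsilon)(1+g)e_r$. The feedback $u^2=-2x^r$ and the injection $G=2e_re_r^\top S^\top$ each turn $A_\pm$ into $-I+\frac14N_\pm$. Both plants therefore lie in $\mathcal P$.

Coordinate $r$ obeys $x_{t+1}^r=(1+h)x_t^r+h(\phi_t+u_t^2)$. By (22), it stays bounded under bounded inputs exactly when

$$
x_0^r=-\frac h{1+h}\langle\pm gu^1+u^2\rangle.\tag{24}
$$

In that case $|x_t^r|\le\sup_s|\phi_s+u_s^2|$.

The constant input $(u^1,u^2)=-(1-\epsilon)(\pm1,1)$ satisfies (24) and keeps $\|x_t\|\le2(1-\epsilon)$. So $x_0\in(1-\epsilon)\mathcal X_\infty$ for each plant.

A controller that is safe for both must satisfy (24) for both signs. Average the two identities. The contributions of $u_t^1$ cancel for $t<T$, which leaves

$$
(1-\epsilon)(1+g)\le1+g(1+h)^{-T}.
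$$

Since $(1+h)^T\ge1+hT$, we get $\epsilon\ge ghT/4$. With (22) and (23), this proves (21) from safety alone and completes the proof of Theorem 3. ∎

## 7 Concluding Remarks

Under Assumptions 1–2, fast and accurate sensing can replace a safe initial policy. The first transient is then safe from nearly the whole maximal safe set, at nearly the constrained optimal cost. The worst-case precision grows linearly with the state dimension until that dimension reaches order $\log(1/\epsilon)$, and then stops growing. Knowing the input matrix and a stabilizing gain does not improve these rates.

Three questions remain open. For $n\ge2$ and $2n-p\le3$, we place the exponent only between $2n-p$ and $2n-p+1$. The sampling condition in Theorem 1 is a factor $D$ stricter than the necessary condition. Finally, we have not shown that the rates can be attained in polynomial time.

## References

[1] A. Chakrabarty, R. Quirynen, C. Danielson and W. Gao, "Approximate dynamic programming for linear systems with state and input constraints," *European Control Conference*, 2019. arXiv:1906.11369.

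[2] G. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Trans. Automatic Control*, vol. 16, 1971.

[3] S. Bradtke, B. Ydstie and A. Barto, "Adaptive linear quadratic control using policy iteration," *American Control Conference*, 1994.

[4] S. Dean, S. Tu, N. Matni and B. Recht, "Safely learning to control the constrained linear quadratic regulator," *American Control Conference*, 2019.

[5] Y. Li, S. Das, J. Shamma and N. Li, "Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees," arXiv:2111.00411, 2021.

[6] S. Hutchinson, N. Jiang and M. Alizadeh, "Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator," arXiv:2604.22158, 2026.

[7] M. Wendl, Y. As, M. Prajapat, A. Pollak, S. Coros and A. Krause, "Safe exploration via policy priors," arXiv:2601.19612, 2026.

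[8] L. Luo and D. Miller, "Near optimal LQR performance for uncertain first order systems," *Mathematical Theory of Networks and Systems*, 2002.

[9] D. E. Miller, "Near optimal LQR performance for a compact set of plants," *IEEE Trans. Automatic Control*, vol. 51, 2006.

[10] J. Carruth, M. Eggl, C. Fefferman and C. Rowley, "Almost optimal agnostic control of unknown linear dynamics," arXiv:2403.06320, 2024.

[11] D. Gramlich and C. Ebenbauer, "Fast identification and stabilization of unknown linear systems," arXiv:2208.10392, 2022.

[12] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," *Conference on Learning Theory*, 2021.

[13] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," *IEEE Conference on Decision and Control*, 2021.

[14] J. C. Perdomo, M. Simchowitz, A. Agarwal and P. Bartlett, "Towards a dimension-free understanding of adaptive linear control," *Conference on Learning Theory*, 2021.

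[15] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895, 2026.

[16] G. Vinnicombe, "Frequency domain uncertainty and the graph topology," *IEEE Trans. Automatic Control*, vol. 38, 1993.

[17] D. Q. Mayne, S. V. Raković, R. Findeisen and F. Allgöwer, "Robust output feedback model predictive control of constrained linear systems," *Automatica*, vol. 42, 2006.

[18] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *International Conference on Machine Learning*, 2002.

[19] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Foundations of Computational Mathematics*, vol. 19, 2019.
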